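# A Uniform Wilks Theorem for the Drift of Continuously Observed One-Factor Diffusions

Claude

*Autonomous unpublished manuscript*

Nonparametric drift estimates of persistent series tend to look nonlinear even when the true drift is linear. Fan and Zhang proposed a generalized likelihood ratio (GLR) test for this problem and calibrated it by the bootstrap. We show that, with the bandwidth $h$ measured on the rank scale, the GLR statistic has the same chi-squared approximation for all one-factor diffusions at once. We assume that the process is time-homogeneous, is observed continuously on $[0,T]$, and stays inside its state interval, and that the drift, the volatility, and its reciprocal are locally bounded. Under a simple null hypothesis, the Kolmogorov distance to the chi-squared law is then at most a constant times a fixed positive power of $h$. The constant does not depend on the drift, the volatility, the initial value, or $T$. No stationarity, recurrence, smoothness, or long time span is required. The result extends to linear drifts with power volatility, when the drift parameters are fitted by minimum distance. The proof shows that the innovations, sorted by the level of the process and grouped into $m$ bins, are within squared Wasserstein distance $O(\log m)$ of white noise. This order is attained by Brownian motion, through spurious mean reversion at the sample extremes.

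KEY WORDS: Boundary effect; Goodness of fit; Local linear regression; Local time; Nonstationarity; Uniform size.

## 1. INTRODUCTION

Let an economic variable $\{X_t, 0\le t\le T\}$ solve

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1}$$

with $W$ a standard Brownian motion. Many short-rate models belong to the family

$$dX_t=(\alpha_0+\alpha_1X_t)\,dt+\sigma_0X_t^{\gamma}\,dW_t. \tag{2}$$

Stanton (1997) estimated $\mu$ nonparametrically and found it nonlinear. Chapman and Pearson (2000) obtained similar curves from simulated paths with linear drift. Fan and Zhang (2003) replaced such visual comparisons by the GLR test of Fan, Zhang, and Zhang (2001). For independent data, this test has the *Wilks property*: its null distribution is approximately a scaled chi-squared law, free of nuisance parameters. Fan and Zhang conjectured the property for their volatility test and bootstrapped their drift test.

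The drift test is the one affected by persistence. The regressor is built from the regression errors, and a record of interest rates may contain only a few cycles of mean reversion. This leaves two questions. (1) How far can the dynamics take drift estimation from an ordinary regression problem? (2) Can one critical value serve for all dynamics?

Existing theory treats particular regimes. Chen, Gao, and Tang (2008), Aït-Sahalia, Fan, and Peng (2009), and Negri and Nishiyama (2009) studied specification tests for stationary or ergodic diffusions. Gao, King, Lu, and Tjøstheim (2009) treated a random walk null hypothesis, and Wang and Phillips (2012) treated regressors with a root at or near unity. Duffy (2020) proved that kernel $t$ tests at finitely many points are valid uniformly in the autoregressive root of a linear regressor process. Each of these results uses a limit theorem for the occupation measure of the regressor. No such limit exists for model (1) as a whole.

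We answer both questions for continuous records, under local boundedness conditions. Theorem 1 shows that the dependence costs a squared error of order at most $\log m$ among $m$ standardized regression errors. Theorem 2, the main result, gives the Wilks property of the rank-based GLR statistic uniformly in $(\mu,\sigma,x_0,T)$. It covers ergodic, null recurrent, and transient processes, and any sequence of models that changes with the bandwidth. Theorem 3 treats estimated parameters and local power, under a piecewise monotonicity condition that holds for family (2).

The starting point is classical. At an inverse local time, the innovations form a martingale in the *space* variable (Walsh 1978), and occupation time is a natural clock for local times (Jeulin 1985). Assaf, Forman, and Pitman (2015) found the exact law of the sorted increments of Brownian motion. We add three estimates that hold with universal constants. First, polynomially many inverse local times approximate every fixed time. Second, the GLR statistic is nearly independent of the elapsed time. Third, the statistic is stable under small changes of the horizon.

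Section 2 develops the white noise approximation, and Section 3 shows that it is sharp. Section 4 presents the results on testing, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. SORTED INNOVATIONS

### 2.1 Regression on the Rank Scale

The following condition is assumed throughout.

*Condition A.* On an open interval containing $x_0$, $\sigma$ is positive and the functions $\mu$, $\sigma$, and $1/\sigma$ are Borel and locally bounded. The solution of (1), which is unique in law, does not leave this interval during $[0,T]$.

The local bounds enter none of our constants. A continuous record reveals $\sigma$ on the range visited, so we treat $\sigma$ as known. Define

$$U(x)=\frac1T\int_0^T I(X_t\le x)\,dt,\qquad Z(x)=\frac1{\sqrt T}\int_0^T I(X_t\le x)\,dW_t .$$

The rank function $U$ is continuous and strictly increasing on the range of the path, and $Z$ has a continuous version (Lemma A.3). The *sorted innovation process* $\zeta$ is defined on $[0,1]$ by

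$$\zeta\{U(x)\}=Z(x).$$

For a locally bounded fitted drift $\hat\mu$, define $\hat\zeta$ in the same way from the standardized residuals $\{dX_t-\hat\mu(X_t)\,dt\}/\sigma(X_t)$. This process is observable, and

$$d\hat\zeta(u)=f(u)\,du+d\zeta(u),\qquad f=\sqrt T\,\frac{\mu-\hat\mu}{\sigma}\circ U^{-1}. \tag{3}$$

If the regressor were independent of $W$, then $\zeta$ would be a Brownian motion. In model (1) it generally is not, because the sorting depends on $W$.

### 2.2 Approximation by White Noise

For an integer $m\ge2$, let $\xi\in\mathbb R^m$ have entries $\xi_j=\sqrt m\,[\zeta(j/m)-\zeta\{(j-1)/m\}]$. These are the standardized errors in $m$ bins of equal occupation time. Write $\mathbb W$ for Wiener measure on $C[0,1]$, $A^\varepsilon$ for the $\varepsilon$-neighborhood of $A$ in the supremum norm, and $|\cdot|$ for the Euclidean norm.

**Theorem 1.** Under Condition A, the following hold for every $p\ge1$, with constants that do not depend on $(\mu,\sigma,x_0,T)$.

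(a) $E\sup_u|\zeta(u)|^p\le C_p$.

(b) For every Borel set $A\subset C[0,1]$ and $0<\varepsilon<1$,

$$P(\zeta\in A)\le C\varepsilon^{-20}\,\mathbb W(A^\varepsilon)+C_p\,\varepsilon^p .$$

(c) On an extension of the probability space, there is a vector $\xi^*\sim N(0,I_m)$ with

$$E|\xi-\xi^*|^2\le C\log m. \tag{4}$$

*Remark 1.* The martingale property in time does not suffice, as the bisection example of online learning shows (see Littlestone 1988). Divide $[0,1]$ into $N$ periods, and in each period hold a regressor at the midpoint of a current interval. Then keep the upper half of the interval if the increment of $W$ was positive, and the lower half otherwise. This regressor is predictable, yet it sorts all positive increments below all negative ones. Hence $E\sup_xZ(x)=\{N/(2\pi)\}^{1/2}$, and even (a) fails.

## 3. SPURIOUS MEAN REVERSION

Suppose that $X$ is a Brownian motion. By Tanaka's formula, $\zeta$ is the quantile transform of Assaf et al. (2015). They proved that it has the law of the Vervaat transform, a Brownian path whose increments are cyclically shifted to start at its minimum. Lupu, Pitman, and Tang (2015, sec. 4.4) computed the mean of that process as $(8/\pi)^{1/2}(\sqrt u+\sqrt{1-u}-1)$. Therefore, although the true drift is zero, a linear smoother on the rank scale has the same mean as if the signal in (3) were

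$$\beta(u)=(2/\pi)^{1/2}\{u^{-1/2}-(1-u)^{-1/2}\}. \tag{5}$$

This curve is mild in the center and strongly mean reverting at both ends, like the artifact reported by Chapman and Pearson (2000). Summing over bins gives

$$E|\xi-\xi^*|^2\ge|E\xi|^2=(4/\pi)\log m+O(1)$$

for every coupling. Thus the order in (4) cannot be improved.

Local linear fitting does not remove this bias. Take the Epanechnikov kernel with rank bandwidth $h$, and integrate (5) against the boundary weights. At $u=0$, the leading bias is $\{2/(\pi h)\}^{1/2}$ times $2.4$ for the local constant fit, and times about $4.48$ for the local linear fit.

## 4. MODEL VALIDATION

### 4.1 Generalized Likelihood Ratio Test

Let $K$ be a symmetric probability density that is supported in $[-1,1]$, largest at 0, and Lipschitz on $\mathbb R$, with $K'$ of bounded variation. The Epanechnikov kernel qualifies. Put $K_h=K(\cdot/h)/h$ for $0<h\le1/4$.

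For a continuous function $G$ on $[0,1]$, the local linear fit $\hat g(u)$ is the first component of the maximizer $(a,b)$ of

$$\int_0^1K_h(s-u)\Big[\{a+b(s-u)\}\,dG(s)-\tfrac12\{a+b(s-u)\}^2\,ds\Big].$$

Integrals against $dG$ are defined by integration by parts. Smoothing on ranks is the nearest neighbor method studied by Stute (1984). Set

$$\lambda_h(G)=\int_0^1\hat g\,dG-\frac12\int_0^1\hat g^2\,du. \tag{6}$$

Then $\lambda_h(\hat\zeta)$ is the Girsanov log-likelihood ratio of the fitted alternative $\hat\mu+T^{-1/2}\sigma\cdot(\hat g\circ U)$ against $\hat\mu$. It is the continuous-record form of $(\mathrm{RSS}_0-\mathrm{RSS}_1)/2$ for standardized residuals. Under a true simple null hypothesis, $\hat\zeta=\zeta$.

The normalizing constants are those of Fan et al. (2001):

$$\kappa=K-\tfrac12K*K,\qquad r_K=\frac{\kappa(0)}{\int\kappa^2},\qquad d(h)=\frac{r_K\,\kappa(0)}h .$$

**Theorem 2.** There are an absolute constant $c_0>0$ and a constant $C$ depending only on $K$ such that, for every $(\mu,\sigma,x_0,T)$ satisfying Condition A and every $0<h\le1/4$,

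$$\sup_x\big|P\{r_K\lambda_h(\zeta)\le x\}-P\{\chi^2_{d(h)}\le x\}\big|\le Ch^{c_0}. \tag{7}$$

No relation between $h$ and $T$ is imposed.

*Remark 2.* Theorem 2 does not follow from Theorem 1. A perturbation of bounded Euclidean length can move a $\chi^2_m$ variable by a whole standard deviation. The proof must show that no choice of coefficients aligns the perturbation with the noise.

### 4.2 Estimated Parameters and Power

Write $F(u)=\int_0^uf$, with $f$ as in (3), and define

$$\|G\|_h=\sup_{u,u'}\frac{|G(u)-G(u')|}{(|u-u'|+h)^{1/2}},\qquad R^2=\int_0^1f^2=\int_0^T\Big(\frac{\mu-\hat\mu}{\sigma}\Big)^2(X_t)\,dt .$$

**Theorem 3.** Assume Condition A. Let $\hat\mu$ be a possibly data-dependent drift such that the range of the path splits into at most $J$ intervals, on each of which $(\mu-\hat\mu)/\sigma$ is monotone. The following hold with $C$ depending only on $K$ and $J$.

(a) Suppose that $\hat\mu$ minimizes $\|\hat\zeta\|_h$, up to an additive error of 1, over a family containing $\mu$. Then (7) holds with $\hat\zeta$ in place of $\zeta$.

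(b) For any other fit, (7) holds for $\hat\zeta$ after $P(R>h^{-1/5})$ is added to its right side.

(c) Outside an event of probability at most $Ch$, the bound $\sup|f|\le h^{-1/3}$ implies

$$|\lambda_h(\hat\zeta)-\lambda_h(\zeta)-R^2/2|\le h^{-2/5}.$$

A function $(a+bx)x^{-\gamma}$ has at most two monotone pieces on $(0,\infty)$. Part (a) therefore gives a test of linear drift whose size is asymptotically exact, uniformly over all members of (2) satisfying Condition A. These include members with no mean reversion and members with $\alpha_1>0$. For the maximum likelihood fit in this family, $R^2$ in part (b) is twice the ordinary parametric log-likelihood ratio.

Part (c) shows that an alternative of the stated form shifts the statistic by $R^2/2$. The null fluctuations have order $h^{-1/2}$, so the alternative is detected once $R^2\gg h^{-1/2}$, as in regression with independent data.

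*Remark 3.* For an arbitrary null family and arbitrary $\sigma$, one can reject when the infimum of $r_K\lambda_h(\hat\zeta)$ over the family exceeds the chi-squared critical value. By Theorem 2, the size exceeds the nominal level by at most $Ch^{c_0}$.

## 5. CONCLUSION

Persistence can bias a drift estimate severely near the sample extremes. Nevertheless, for continuously observed one-factor diffusions, it does not change the limiting null distribution of the rank-based GLR statistic. The test can be calibrated without first deciding whether the series is stationary.

The results do not cover discretization error, estimation of $\sigma$ from discrete data, or the volatility test of Fan and Zhang (2003). The proof gives $c_0=1/1080$. This exponent is not optimized, and it establishes uniformity without guaranteeing accuracy at practical bandwidths.

## APPENDIX: PROOF OF THEOREMS

### A.1 Preliminaries

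The process $\zeta$ is unchanged by a rescaling of time or an increasing transformation of the state. We may thus take $T=1$ and put $X$ in natural scale. Replacing its volatility by 1 outside a large compact subinterval changes the law of $(X,W)$ on $[0,1]$ arbitrarily little in total variation. All our bounds pass to this limit. It therefore suffices to treat

$$dX_t=\rho(X_t)^{-1}\,dW_t\quad\text{on }\mathbb R,$$

where $\rho$ is bounded and bounded away from 0, provided that no constant depends on $\rho$ or $x_0$. This process is a recurrent time change of Brownian motion.

Let $L_t^x$ be its semimartingale local time, and put $\tau(y,\ell)=\inf\{t:L_t^y>\ell\}$. Define

$$U_t(x)=\int_0^tI(X_s\le x)\,ds,\qquad Z_t(x)=\int_0^tI(X_s\le x)\,dW_s,\qquad \zeta_t\{U_t(x)\}=Z_t(x).$$

Thus $U_t(dx)=\rho^2(x)L_t^x\,dx$. A path defined on an interval is extended as a constant on each side.

Let $m$ be large, since bounded values of $m$ can be absorbed in the constants. Put $n=\lceil m^4\rceil$ and $\Lambda=\log^2m$. An event holds *with high probability* (w.h.p.) if its complement has probability at most $C_pm^{-p}$ for every $p$. Following Erdős, Knowles, and Yau (2013), we write $A\prec A'$ if $|A|\le m^\gamma A'$ w.h.p. for every $\gamma>0$. Such bounds survive polynomially large unions. We use two standard facts.

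- For Brownian motion, $B(u)-B(u')\prec|u-u'|^{1/2}+m^{-2}$, simultaneously for $|u|,|u'|\le m$.
- If a continuous local martingale started at 0 has bracket $\prec a$ on an event, with $a$ nonrandom, then its supremum is $\prec a^{1/2}$ on that event.

**Lemma A.1.** Let $S=\tau(y,\ell)$ and $L^x=L_S^x$. The profiles $(L^x)_{x\ge y}$ and $(L^x)_{x\le y}$ are independent. For $x\ge y$, let $\mathcal G_x$ be generated by the profile on $[y,x]$. Then $M(x)=\int_0^SI(y<X_t\le x)\,dX_t$ is a continuous $\mathcal G_x$-martingale, and

$$dL=2\,dM+2I(x<x_0)\,dx,\qquad d\langle M\rangle=L\,dx,\qquad dZ_S=\rho\,dM. \tag{A.1}$$

The mirror statement holds below $y$. Consequently, on an extended space, there is a two-sided Brownian motion $B$ with

$$Z_S(x)-Z_S(y)=B\{U_S(x)-U_S(y)\}\quad\text{for all }x. \tag{A.2}$$

*Proof.* Combine the two Ray–Knight theorems (Revuz and Yor 1999, chap. XI, sec. 2) at the hitting time of $y$. They state that the two profiles, read outward from $y$, are independent squared Bessel processes started at $\ell$, of dimension 2 between $y$ and $x_0$ and dimension 0 elsewhere. Tanaka's formula gives

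$$M(x)=\tfrac12(L^x-L^y)-\int_y^xI(x'<x_0)\,dx',$$

which proves the first two identities.

For step functions $g$ supported above $y$, we have $\int_0^Sg(X)\,dX=\int g\,dM$. Both sides are continuous in probability under $L^2$ approximation on a compact interval, which gives the third identity. The bracket of $\int\rho\,dM$ is the occupation time. Applying the Dambis–Dubins–Schwarz (DDS) theorem on each side of $y$ yields (A.2). ∎

Put $\pi(dy,d\ell)=\rho^2(y)\,dy\,d\ell$ and $w(y,\ell)=Ee^{-\tau(y,\ell)}$. The occupation formula shows that, almost surely, for all Borel $g\ge0$,

$$\int_0^\infty g(t)\,dt=\int g\{\tau(y,\ell)\}\,d\pi. \tag{A.3}$$

**Lemma A.2.** For $0<\gamma\le1$, $\int w^\gamma\,d\pi\le2/\gamma^2$.

*Proof.* Let $\mathbf e$ be an independent standard exponential time, and let $a(y)$ be the probability of hitting $y$ before $\mathbf e$. Inverse local time is a delayed subordinator, so $w(y,\ell)=a(y)e^{-\ell\nu(y)}$ for some $\nu(y)>0$. By (A.3), $X_{\mathbf e}$ has density $\rho^2a/\nu$. If $H$ is its distribution function, continuity of paths gives $a\ge\min(H,1-H)$. Hence

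$$\int w^\gamma\,d\pi=\gamma^{-1}E\,a(X_{\mathbf e})^{\gamma-1}\le2\gamma^{-1}\int_0^{1/2}s^{\gamma-1}\,ds\le2/\gamma^2.\qquad∎$$

A *probe* is a time $\tau(y,\ell)$, where $(y,\ell)$ is drawn independently of $X$ from the probability measure proportional to $w^{1/n}\pi$. Given $y$, the variable $\ell$ is exponential.

**Lemma A.3.**

(a) $Z_t(x)$ has a jointly continuous version, and $E\sup_x|Z_t(x)-Z_s(x)|^p\le C_p|t-s|^{p/2}$.

(b) Draw $n^4$ probes independently. W.h.p., every interval $[(i-1)/n,i/n]$, $1\le i\le3n$, contains one.

(c) There are $N\le Cn^5$ standard Brownian motions $B_1,\dots,B_N$, not necessarily independent, such that

$$\sup_{t\le2}\,\min_{i\le N}\,\sup_{u\le t}|\zeta_t(u)-B_i(u)|\prec m^{-2}. \tag{A.4}$$

Moreover, simultaneously for $s,t\le2$ and all $u,u'$,

$$\zeta_t(u)-\zeta_s(u')\prec|t-s|^{1/2}+|u-u'|^{1/2}+m^{-2}. \tag{A.5}$$

*Proof.* (a) Let $\|Z_t\|$ be the supremum over rational $x$. By (A.2), $\|Z_\tau\|\le2\sup_{|u|\le\tau}|B(u)|$. The Cauchy–Schwarz inequality gives

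$$E\,e^{-\tau}\|Z_\tau\|^p\le w^{1/2}\Big\{E\sup_te^{-t}\sup_{|u|\le t}|2B(u)|^{2p}\Big\}^{1/2}=C_pw^{1/2}.$$

By (A.3) and Lemma A.2, $\int_0^\infty e^{-t}E\|Z_t\|^p\,dt\le C_p$. Each $Z_t(x)$ is a martingale in $t$, so $E\|Z_t\|^p$ is nondecreasing. Thus $E\|Z_1\|^p\le C_p$.

This bound is uniform in $\rho$ and $x_0$, so scaling and the Markov property give the bound on increments. Kolmogorov's chaining argument makes $t\mapsto Z_t$ Hölder continuous in the supremum norm, of every order below $1/2$. All moments of the Hölder constant on $[0,3]$ are bounded. By (A.2) and (A.3), $Z_t$ is uniformly continuous in $x$ for almost every $t$, and hence for every $t$.

(b) Lemma A.2 gives

$$E\,\pi\{\tau\le3,\ w<e^{-n}\}\le e^3\int_{w<e^{-n}}w\,d\pi\le8e^{3-n/2}.$$

By (A.3), each of the $3n$ intervals has a preimage under $\tau$ of $\pi$-measure $1/n$. W.h.p., at least half of each preimage lies in $\{w\ge e^{-n}\}$. On this set, the sampling density with respect to $\pi$ is at least $1/(2en^2)$, by Lemma A.2. Given such a path, all probes miss a specified interval with probability at most $e^{-n/(4e)}$.

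(c) Given $t\le2$, choose a probe $S\in[t,t+2/n]$. Then $\|Z_S-Z_t\|\prec m^{-2}$ and $|U_S-U_t|\le2/n$. By (A.2), $\zeta_S(u)=B(u-a)-B(-a)$, where $a=U_S(y)\le3$. Round $a$ to a multiple of $1/n$. For each probe and each nonrandom rounded value, the shifted process is a standard Brownian motion. This proves (A.4), and hence (A.5) for $s=t$. The general case follows from the Hölder bound on $Z_t$ and $|U_t-U_s|\le|t-s|$. ∎

### A.2 Proof of Theorem 1

Part (a) is contained in Lemma A.3(a). Part (b) follows from (A.4) with $m=1/\varepsilon$ and a union bound.

For (c), select the $B_i$ nearest to $\zeta$, and let $\xi'$ be its vector of standardized increments. By (A.4), $|\xi-\xi'|\le2$ w.h.p. Part (a) and the Cauchy–Schwarz inequality control the exceptional event, so $E|\xi-\xi'|^2\le C$.

The vector $\xi'$ is selected from $N$ standard Gaussian vectors. Its density with respect to $N(0,I_m)$ is therefore at most $N$, and its relative entropy is at most $\log N$. Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to $N(0,I_m)$ by twice the relative entropy. The triangle inequality gives (4). ∎

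### A.3 Proof of Theorem 2

Put $m=1/h$ and $v=\int_0^2\kappa^2$. Constants may now depend on $K$. The second derivative $\kappa''$ is a finite signed measure, and $\kappa(t)=\int_{(0,2]}(r-|t|)_+\,\kappa''(dr)$. For a continuous path $G$ of duration $l$, define

$$Q(G)=m\int_{(0,2]}\int_{\mathbb R}\{G(u+r/m)-G(u)\}^2\,du\,\kappa''(dr),\qquad \mathcal Q(G)=\frac{\sqrt m}2\{Q(G)-\kappa(0)l\}.$$

For smooth $G$, $Q(G)=\iint\kappa\{m(u-u')\}\,dG(u)\,dG(u')$. Let $\operatorname{osc}G$ be the largest oscillation of $G$ over an interval of length $2/m$. The definition of $Q$ gives three bounds.

- (Q1) For paths of duration at most 3, $|Q(G)-Q(G')|\le Cm\|G-G'\|_\infty(\|G\|_\infty+\|G'\|_\infty)$.
- (Q2) If $G$ is cut into consecutive pieces $G_1$ and $G_2$, then $|Q(G)-Q(G_1)-Q(G_2)|\le C(\operatorname{osc}G)^2$.
- (Q3) If $G-G'$ has total variation $V$, then $|Q(G)-Q(G')|\le CV(\operatorname{osc}G+\operatorname{osc}G')$.

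We also have

$$|\lambda_h(G)-mQ(G)|\le Cm(\operatorname{osc}G)^2. \tag{A.6}$$

Indeed, $\tilde g=K_h*dG$ satisfies $\int\tilde g\,dG-\frac12\int_{\mathbb R}\tilde g^2=mQ(G)$, and $\hat g=\tilde g$ on $[h,1-h]$. Both fits are bounded by $Cm\operatorname{osc}G$ and have Lipschitz constant at most $Cm^2\operatorname{osc}G$. Integration by parts on the boundary intervals proves (A.6).

For a Brownian motion $B$, Itô's formula and the stochastic Fubini theorem give, for all $l$,

$$\mathcal Q(B|_{[0,l]})=\int_0^l\Phi\,dB, \tag{A.7}$$

where

$$\Phi(u)=\sqrt m\int_0^u\kappa\{m(u-s)\}\,dB(s)=-\sqrt m\int_0^2\kappa'(r)\big[B(u)-B\{(u-r/m)_+\}\big]\,dr. \tag{A.8}$$

The process $\Phi$ is centered, Gaussian, and $(2/m)$-dependent. Its variance is at most $v$, with equality for $u\ge2/m$. On $[0,m]$, we have $\Phi\prec1$ and $\Phi(u)-\Phi(u')\prec(m|u-u'|)^{1/2}+m^{-1}$.

Write $\mathcal Q_t=\mathcal Q(\zeta_t)$. For an interval $D$ of states, let $\mathcal Q_t(D)$ be the value of $\mathcal Q$ on the corresponding piece of $\zeta_t$, and let $U_t(D)$ be the duration of that piece. Apply (A.7) to the pieces of the $B_i$ with endpoints in $n^{-1}\mathbb Z$, and use (A.4) and (Q1). Simultaneously for $t\le2$ and all $D$, this gives

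$$\mathcal Q_t(D)\prec U_t(D)^{1/2}+m^{-1/2}. \tag{A.9}$$

We first show that the horizon can be perturbed.

**Lemma A.4.** For $1/m\le\epsilon\le1/3$, $\ \sup_{1\le t\le1+\epsilon}|\mathcal Q_t-\mathcal Q_1|\prec\epsilon^{1/2}$.

*Proof.* Draw $n^4$ probes $S$. After each one, restart the process and draw $n^4$ probes for the restarted process, ending at times $S'$. By (A.5) and (Q1), a time change of at most $2/n$ changes $\mathcal Q_t$ by $\prec m^{-1/2}$. By Lemma A.3(b) and a union bound, it suffices to prove for one pair that

$$\mathcal Q_{S'}-\mathcal Q_S\prec\epsilon^{1/2}\quad\text{on }\{S\le1,\ S'-S\le2\epsilon\}.$$

Condition on the parameters $(y,\ell)$ of $S$ and on the level $y'$ of $S'$, leaving the exponential local time of $S'$ random. By symmetry, assume $y'\ge y$. The paths on $[0,S]$ and $[S,S']$ are independent. Superscripts (1) and (2) refer to these paths. We split the state space at $y$ and at a level $b>y$ chosen below. By (Q2) and (A.5), the splitting costs $\prec m^{-1/2}$.

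*Step 1: Levels below $y$.* Read downward from $y$, the processes $Z^{(1)}$ and $Z^{(2)}$ are orthogonal martingales, by Lemma A.1. Use a coordinate that increases in this direction, and start both processes and their brackets $U^{(1)},U^{(2)}$ at 0.

Let $\Phi^{(1)}(x)$ and $\Phi^{(12)}(x)$ be (A.8) for the DDS Brownian motions of $Z^{(1)}$ and $Z^{(1)}+Z^{(2)}$, evaluated at the respective brackets. By (A.7), the change in $\mathcal Q$ is

$$\int(\Phi^{(12)}-\Phi^{(1)})\,dZ^{(1)}+\int\Phi^{(12)}\,dZ^{(2)}. \tag{A.10}$$

The second integral has bracket $\prec\epsilon$. For the first, put

$$e(x)=\int I\{x'\le x,\ U^{(1)}(x)-U^{(1)}(x')\le2/m\}\,dU^{(2)}(x').$$

For each $r$, the two increments appearing in (A.8) differ by one increment of $Z^{(1)}$ and one of $Z^{(2)}$, each over a bracket length of at most $e(x)$. Hence $\Phi^{(12)}-\Phi^{(1)}\prec\{me(x)\}^{1/2}+m^{-1}$. By Fubini's theorem, $\int me\,dU^{(1)}\le4\epsilon$. Thus (A.10) is $\prec\epsilon^{1/2}$.

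*Step 2: Choice of $b$, and levels above it.* Let $\psi$ be the increasing positive solution of $\psi''=2\rho^2\psi/\epsilon$, and let $\phi$ be the decreasing positive solution of $\phi''=2\rho^2\phi$. Put $a_1=\psi'/\psi$, $a_2=-\phi'/\phi$, and $a=a_1+a_2$. Define $b$ by $\int_y^ba=2\Lambda$. With $H_x$ the hitting time of $x$,

$$E_y\,e^{-H_b/\epsilon}=e^{-\int_y^ba_1},\qquad E_b\,e^{-H_y}=e^{-\int_y^ba_2}.$$

At least one of these is at most $e^{-\Lambda}$. In the first case, w.h.p. path 2 does not reach $b$ within time $2\epsilon$, so nothing changes above $b$. In the second case, w.h.p. path 1 does not visit $b$ and then reach $y$ by time 1. Then only path 2 spends time above $b$, and (A.9) bounds its contribution by $\prec\epsilon^{1/2}$.

We next bound $\int_y^b\rho$. The Riccati equations $a_1'=2\rho^2/\epsilon-a_1^2$ and $a_2'=a_2^2-2\rho^2$ show that $r=a_2/a\in(0,1)$ satisfies

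$$r'=r(1-r)a-2\rho^2(1-r+r/\epsilon)/a .$$

Since $2(1-r+r/\epsilon)\ge(\epsilon+r)/\epsilon$, we obtain $\rho^2/(\epsilon a)\le a-r'/(\epsilon+r)$. Integration and the Cauchy–Schwarz inequality yield

$$\Big(\int_y^b\rho\Big)^2\le2\Lambda\epsilon\,\{2\Lambda+\log(1+1/\epsilon)\}. \tag{A.11}$$

*Step 3: Levels in $[y,b]$.* Here $Z^{(1)}$ is an upward martingale, but $Z^{(2)}$ need not be. The local time of path 2 at $y'$ is exponential. Write its mean as $2(y^\dagger-y')$. By the Ray–Knight description, the profile $L^{(2)}$ on $[y,y']$ has the law of $|\mathbf B(y^\dagger-x)|^2$, with $\mathbf B$ a planar Brownian motion. Above $y'$, it continues as a squared Bessel process of dimension 0.

Reversed Brownian motion is a bridge to 0. In the upward filtration, therefore,

$$dL^{(2)}=2\,d\tilde M+\Big\{2-\frac{2L^{(2)}}{y^\dagger-x}\Big\}I(x<y')\,dx,$$

where $\tilde M$ is a martingale with bracket $\int L^{(2)}dx$. Tanaka's formula, extended as in Lemma A.1, gives

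$$dZ^{(2)}=\rho\,\{\tfrac12dL^{(2)}+I(x<y')\,dx\}=\rho\,d\tilde M+\rho\,\Big\{2-\frac{L^{(2)}}{y^\dagger-x}\Big\}I(x<y')\,dx .$$

The last ratio has the $\chi_2^2$ law for each $x\in[y,y']$. By Minkowski's inequality and (A.11), the drift term has total variation $\prec\epsilon^{1/2}$ on $[y,b]$. With or without this term, the sorted path has $\operatorname{osc}\prec m^{-1/2}$, by (A.5) and the DDS theorem respectively. By (Q3), deleting the term changes $\mathcal Q$ by $\prec\epsilon^{1/2}$. What remains is a pair of orthogonal upward martingales, and the argument of Step 1 applies. ∎

We now study a single time $S=\tau(y,\ell)$, in the notation of Lemma A.1. For $x\ge y$, write $U(x)=U_S(x)-U_S(y)$, and form $\Phi$ from the Brownian motion in (A.2).

Let $\mathbf n_x$ be the Lévy measure of the durations of excursions above $x$, and put

$$k_z(x)=\int(1-e^{-zt})\,\mathbf n_x(dt),\qquad k=k_1 .$$

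For real $z>0$, $k_z=-\phi_z'/(2\phi_z)$, where $\phi_z$ is the decreasing positive solution of $\phi_z''=2z\rho^2\phi_z$ (Itô and McKean 1965, sec. 6.2). For $\operatorname{Re}z\ge1$, it follows that

$$k_z'=2k_z^2-z\rho^2,\qquad \operatorname{Re}k_z\ge k,\qquad |k_z|\le4|z|k. \tag{A.12}$$

The two inequalities hold for the integrands. The equation, in integrated form, extends from real $z$ by analytic continuation.

Put $Y=kL$, and now define $b$ by $\int_y^bk=\Lambda$. Let $x^*$ be the first $x\ge y$ at which $x=b$, $U(x)\ge\Lambda$, or $Y(x)\ge\Lambda$.

**Lemma A.5.** For every nonrandom complex Borel function $g$ with $|g|\le1$,

$$\sup_{x\le x^*}\Big|\int_y^x\Phi(U)\,g\,Y\rho\,dx'\Big|\prec m^{-1/24},$$

with constants independent of $g$.

*Proof.* For a Borel set $D\subset[y,x^*]$, the Cauchy–Schwarz inequality gives

$$\int_DY\rho\le\Big(\int_DL\rho^2\Big)^{1/2}\Big(\int_DYk\Big)^{1/2}\le\Lambda\sup_DY^{1/2}. \tag{A.13}$$

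Set $\delta=m^{-3/4}$ and $\eta=m^{-1/12}$. Partition $[y,\infty)$ into nonrandom blocks, on each of which $\int(k+\rho^2/k)=\delta$. By (A.1) and (A.12),

$$dY=2k\,dM+2k\{I(x<x_0)+Y\}\,dx-dU,\qquad dU=Y\rho^2k^{-1}\,dx .$$

Up to $x^*$, the martingale part of $Y$ has bracket at most $4\Lambda^2$ in total and at most $4\Lambda\delta$ on each block. The modulus of its DDS Brownian motion shows that $Y$ oscillates by $\prec\delta^{1/2}$ on all these blocks simultaneously.

Since $\rho\le k+\rho^2/k$, a final incomplete block contributes $\prec\delta$. Call a block *active* if it starts before $x^*$ with $Y\ge\eta$. By (A.13), the inactive blocks together contribute $\prec\eta^{1/2}=m^{-1/24}$. W.h.p., on each complete active block, either $\int k\ge\delta/2$ or $U$ increases by at least $\eta\delta/4$. The number of active blocks is therefore $\prec(\eta\delta)^{-1}$.

On an active block starting at $s$, replace $Y$ by $Y(s)$ and $U$ by

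$$\tilde U(x)=U(s)+Y(s)\int_s^x\rho^2/k .$$

Then $U-\tilde U\prec\delta^{3/2}$. By the modulus of $\Phi$ and (A.13), the total replacement error is $\prec(m\delta^{3/2})^{1/2}+\delta^{1/2}/\eta\le2m^{-1/16}$.

After the substitution $u=\tilde U(x)$, the block contributes $\int\Phi(u)\theta(u)\,du$. Here $\theta=(gk/\rho)\circ\tilde U^{-1}$ is $\mathcal G_s$-measurable and supported to the right of $U(s)$, and $\int|\theta|^2\le\Lambda\delta$. The range $u\le U(s)+2/m$ contributes $\prec(\delta/m)^{1/2}$, by the Cauchy–Schwarz inequality. The rest involves only increments of $B$ after $U(s)$. Given $\mathcal G_s$, it is centered Gaussian with variance at most $C\Lambda\delta/m$.

The starting points of the successive active blocks are stopping times, so a union bound over the first $m$ of them applies. The active blocks thus contribute $\prec(\eta\delta)^{-1}(\delta/m)^{1/2}=m^{-1/24}$. ∎

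**Lemma A.6.** Let $\alpha$ be real, $\operatorname{Re}z\ge1$, and $z'=z+\alpha^2v/2$. Uniformly in $(y,\ell)$,

$$\big|Ee^{i\alpha\mathcal Q_S-zS}-Ee^{-z'S}\big|\le C|z'|^2m^{-1/25}.$$

*Proof.* For $x\ge y$, define

$$\Gamma_x=\exp\Big\{i\alpha\int_0^{U(x)}\Phi\,dB-zU(x)-k_{z'}(x)L^x-2\int_x^{x\vee x_0}k_{z'}\Big\}.$$

By Itô's formula, (A.1), and (A.12),

$$d\Gamma/\Gamma=\{i\alpha\Phi(U)\rho-2k_{z'}\}\,dM+dA,$$

where $A_y=0$ and

$$dA=\tfrac12\alpha^2\{v-\Phi(U)^2\}\,dU-2i\alpha\,\Phi(U)\,k_{z'}L\rho\,dx .$$

The profile vanishes for large $x$, so $\Gamma_\infty=\exp\{i\alpha\mathcal Q_S(y,\infty)-zU(\infty)\}$. When $\alpha=0$, $\Gamma$ is a bounded martingale. Applying this case with $z'$, and then with 1, in place of $z$, and using (A.12), we find that in general

$$\Gamma_y=Ee^{-z'U(\infty)},\qquad |\Gamma_x|\le E\{e^{-U(\infty)}\mid\mathcal G_x\}\le e^{-U(x)-Y(x)}. \tag{A.14}$$

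We claim that $E|\Gamma_\infty-\Gamma_{x^*}|\le4e^{-\Lambda}$. On the event that $U$ or $Y$ is at least $\Lambda$ at $x^*$, (A.14) bounds the contribution by $2e^{-\Lambda}$. Otherwise $x^*=b$, and $\Gamma_\infty=\Gamma_b$ unless $L^b>0$ or $x_0>b$. On this last event, which belongs to $\mathcal G_b$, the time $U(\infty)$ includes the passage from the first visit of $b$ down to $y$. By (A.14), its contribution is at most $2E_be^{-H_y}=2e^{-2\Lambda}$. This proves the claim.

Since $\Phi$ is Gaussian and $(2/m)$-dependent, moment bounds for independent sums give

$$\sup_{u\le\Lambda}\Big|\int_0^u(v-\Phi^2)\Big|\prec m^{-1/2}.$$

Together with Lemma A.5 for $g=k_{z'}/(4|z'|k)$, this yields $\sup_{x\le x^*}|A_x|\prec|z'|^2m^{-1/24}$.

We may assume that $a=|z'|^2m^{-1/25}\le1$. Stop at $x^*$, or earlier if $|A|$ reaches $a$. Early stopping has probability at most $C/m$. The stopped process $\Gamma e^{-A}$ is a bounded martingale and differs from $\Gamma$ by at most $Ca$. Hence $|E\Gamma_\infty-\Gamma_y|\le Ca$.

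The same estimate holds below $y$, and the two sides are independent, so the transforms multiply. Finally, by (Q2) and (A.2), splitting $\mathcal Q_S$ at $y$ changes the expectation by at most

$$C|\alpha|\sqrt m\,E\sup_te^{-t}(\operatorname{osc}B|_{[-t,t]})^2\le C|\alpha|m^{-1/2}\log m.\qquad∎$$

We can now complete the proof of Theorem 2. The left side in Lemma A.6 is also at most $2w(y,\ell)$. Taking the geometric mean of the two bounds gives $C|z'|m^{-1/50}w^{1/2}$. Integrate with respect to $\pi$, using (A.3) and Lemma A.2. For real $\omega$,

$$\Big|\int_0^\infty e^{-(1+i\omega)t}\big(Ee^{i\alpha\mathcal Q_t}-e^{-\alpha^2vt/2}\big)\,dt\Big|\le C(1+|\omega|+\alpha^2)\,m^{-1/50}. \tag{A.15}$$

Let $q$ be a fixed smooth, compactly supported probability density, rescaled to $[1,1+\epsilon]$. Then $e^tq(t)=\int\hat q(\omega)e^{-i\omega t}\,d\omega$, where $\int(1+|\omega|)|\hat q|\le C\epsilon^{-2}$. Integrating (A.15) against $\hat q$ gives

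$$\Big|\int q(t)\big(Ee^{i\alpha\mathcal Q_t}-e^{-\alpha^2vt/2}\big)\,dt\Big|\le C(1+\alpha^2)\,\epsilon^{-2}m^{-1/50}.$$

By Lemma A.4, replacing $t$ by 1 inside the parentheses costs at most $C(1+\alpha^2)\epsilon^{1/3}$. With $\epsilon=m^{-1/120}$, we obtain

$$\big|Ee^{i\alpha\mathcal Q_1}-e^{-\alpha^2v/2}\big|\le C(1+\alpha^2)\,m^{-1/360}.$$

By Theorem 1(a) and (Q1), the left side is also at most $C|\alpha|m^{3/2}$, which we use for $|\alpha|\le m^{-2}$. Esseen's smoothing inequality, with cutoff $m^{1/1080}$, now shows that $\mathcal Q_1/\sqrt v$ is within $Cm^{-1/1080}$ of $N(0,1)$ in Kolmogorov distance.

By (A.5), (A.6), and $2v=\int\kappa^2$,

$$\frac{r_K\lambda_h(\zeta)-d(h)}{\{2d(h)\}^{1/2}}-\frac{\mathcal Q_1}{\sqrt v}\prec m^{-1/2}.$$

The standardized $\chi^2_{d(h)}$ law is within $Cm^{-1/2}$ of $N(0,1)$, and (7) follows. ∎

### A.4 Proof of Theorem 3

Let $\lambda_h(\cdot,\cdot)$ be the symmetric bilinear form associated with (6). We first show that, for every continuous $G$,

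$$|\lambda_h(F,G)|\le CJ(\log m)\,\|F\|_h\|G\|_h. \tag{A.16}$$

Polarizing (A.6) shows that $\lambda_h(F,G)$ differs from $\int f\,dH$ by at most $C\|F\|_h\|G\|_h$, where $H=\{m\kappa(m\,\cdot)\}*G$. We have $\|H\|_h\le C\|G\|_h$. Also, $H'$ is bounded by $Cm\operatorname{osc}G$ and has Lipschitz constant at most $Cm^2\operatorname{osc}G$. On an interval of length at most $2h$, integrating $\int H'\,dF$ by parts therefore gives the bound $C\|F\|_h\|G\|_h$.

This handles short intervals of monotonicity of $f$, and a segment of length $h$ at each end of a longer one. Divide the remainder into $O(\log m)$ segments. Each has length at most some $d\ge h$ and lies at distance at least $d$ from both ends. On such a segment, $f(u)$ lies between its averages over $[u-d,u]$ and $[u,u+d]$. The supremum and the variation of $f$ there are thus at most $Cd^{-1/2}\|F\|_h$, while $H$ oscillates by at most $Cd^{1/2}\|G\|_h$. Integration by parts and summation prove (A.16).

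By (A.5), $\|\zeta\|_h\prec1$. Since $\hat\zeta=\zeta+F$, (A.16) shows that $\lambda_h(\hat\zeta)-\lambda_h(\zeta)\prec m^{2/5}$ on the event $\|F\|_h\le m^{1/5}$. The density of $\chi^2_{d(h)}$ is at most $Cm^{-1/2}$. Hence (7) holds for $\hat\zeta$ with the added term $P(\|F\|_h>m^{1/5})$. In case (a), $\|F\|_h\le2\|\zeta\|_h+1\prec1$. In case (b), $\|F\|_h\le R$. This proves both parts.

For (c), (A.16) gives $\lambda_h(F,\zeta)\prec m^{1/3}$ on the event $\sup|f|\le m^{1/3}$. Moreover, $\lambda_h(F)=R^2/2-\frac12\int(f-\hat f)^2$, where $\hat f$ is the local linear fit to $F$. The fit reproduces constants, and its weights have bounded $L^1$ norm. Thus $|f(u)-\hat f(u)|$ is at most a constant times the variation of $f$ on $[u-h,u+h]$. It follows that $\int(f-\hat f)^2\le CJh\sup f^2\le CJh^{1/3}$, which proves (c). ∎
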